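# On concentration of random matrices with small jackknife variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that both tails of a matrix-valued function of independent random variables are controlled by its jackknife variance, with no assumption of monotonicity, boundedness or symmetry. The constant in the $q$-th moment inequality is of order $\sqrt{q\log q}$, and we prove that this order is optimal. In particular, the lower tail of a regular matrix-valued function need not be sub-Gaussian: the usual dimensional factor $\sqrt{\log d}$ has to be replaced by $\sqrt{\log d\,\log\log d}$. As an application, we prove spectral concentration for the response matrix of a random electrical network of any size.

**Key words:** concentration inequality, random matrix, jackknife, self-bounding function.

**AMS Subject Classification:** Primary 60E15, 60B20; Secondary 46L53.

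## 1 Introduction

Consider a random vector $X=(X_1,\ldots,X_n)$ with independent components and a Hermitian $d\times d$ matrix $Z=f(X)$. Write $X^{(i)}$ for the vector $X$ with its $i$-th component removed, and let $Z_i=f_i(X^{(i)})$ be any Hermitian $d\times d$ matrix that depends on $X^{(i)}$ only. All functions are assumed measurable. The *jackknife variance* is the random matrix

$$V=\sum_{i=1}^n (Z-Z_i)^2 .$$

When $d=1$, the Efron–Stein inequality [9] reads $\operatorname{Var}(Z)\le \mathbb E V$. The question studied here is how well $V$ controls the large deviations of $Z-\mathbb EZ$ when $d$ is arbitrary.

We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\tau=d^{-1}\operatorname{tr}$ for the normalized trace. For a random matrix $A$ we set $\|A\|_q=(\mathbb E\,\tau|A|^q)^{1/q}$. The next two definitions are matrix forms of conditions studied by Maurer [14] and by Boucheron, Lugosi and Massart [6]; see [4; 15] for earlier variants.

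**Definition 1.** *The function $f$ is* $v$-regular *if the $f_i$ can be chosen so that $Z_i\preceq Z$ for every $i$ and $V\preceq vI$.*

**Definition 2.** *The function $f$ is* weakly $(a,b)$-self-bounding *if $Z\succeq0$ and the $f_i$ can be chosen so that $V\preceq aZ+bI$.*

For $d=1$, the entropy method [5; 14] shows that a $v$-regular function satisfies

$$\mathbb P\{Z\ge \mathbb EZ+t\}\le e^{-t^2/(2v)} .$$

In the other direction, assuming also that $Z-Z_i\le1$, Maurer [14] obtains

$$\mathbb P\{Z\le \mathbb EZ-t\}\le e^{-t^2/(2(v+t/3))}.$$

Section 3 of [6] takes up the question of when this lower tail is sub-Gaussian, and proves that it is if $f\ge0$ and $f^2$ has bounded differences. The moment inequalities of [3] show the same asymmetry, since their bound for the lower tail contains an extra term involving the largest increment.

For matrices, the existing theory rests on a different quantity, the *resampling variance*

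$$\Gamma=\frac12\sum_{i=1}^n\mathbb E\big[(Z-Z_i')^2\,\big|\,X\big],$$

where $Z_i'$ is computed after replacing $X_i$ by an independent copy. Chen and Tropp [7] developed an entropy method for matrices under an invariance assumption. Paulin, Mackey and Tropp [17] proved that, for even $q$,

$$\|Z-\mathbb EZ\|_q\le\sqrt{2(q-1)}\;\|\Gamma^{1/2}\|_q . \tag{1}$$

Further bounds in terms of $\Gamma$ and its analogues for Markov processes are due to Aoun, Banna and Youssef [1], Huang and Tropp [12], and Ercan [10].

The choice $Z_i=\mathbb E[Z\,|\,X^{(i)}]$ gives $V\preceq2\Gamma$, but there is no converse. For the maximum of $n$ fair bits one may arrange $V\le1$, while $\Gamma=n/4$ at the origin. Thus Definitions 1 and 2 give no pointwise control of $\Gamma$ that is uniform in $n$.

A bound in terms of $V$ does follow from martingale theory. The $i$-th Doob increment of $Z$ equals the $i$-th Doob increment of $Z-Z_i$, so the noncommutative Burkholder–Gundy and Stein inequalities of Pisier and Xu [19] apply. Each has a constant of order $q$ [13], and the outcome is $\|Z-\mathbb EZ\|_q\le Cq^2\|V^{1/2}\|_q$.

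We find the correct order of this constant. It turns out not to be the order $\sqrt q$ suggested by (1).

**Theorem 1.** *Assume that $\mathbb E\|Z\|<\infty$. For every choice of $Z_1,\ldots,Z_n$ and every real $q\ge2$,*

$$\|Z-\mathbb EZ\|_q\le 2\sqrt{q\,(7+\log q)}\;\|V^{1/2}\|_q . \tag{2}$$

*If $V\preceq vI$ and $\|Z-Z_i\|\le c$ for all $i$, then for all real $\theta$,*

$$\log\mathbb E\,\tau\, e^{\theta(Z-\mathbb EZ)}\le\frac{v\theta^2}{2}\big(8+\log(1+c|\theta|)\big), \tag{3}$$

*and for all $t>0$,*

$$\mathbb P\{\|Z-\mathbb EZ\|\ge t\}\le 2d\exp\left(-\frac{t^2}{2v\,\big(8+\log(1+ct/v)\big)}\right). \tag{4}$$

The bound on the increments is no restriction, as $c=\sqrt v$ is always admissible. Taking $q=\log d$ in (2), we see that for $d\ge8$ the condition $V\preceq vI$ alone implies

$$\mathbb E\|Z-\mathbb EZ\|\le C\sqrt{v\,\log d\,\log\log d}, \tag{5}$$

where $C$ is a universal constant. The extra logarithms in (2)–(5) are all necessary, even for regular functions of fair bits.

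**Theorem 2.** *For every integer $J\ge1$ there are $n$, $d$ and a $1$-regular function $f$ from $\{0,1\}^n$ to the real symmetric $d\times d$ matrices such that*

$$\log_2 d\le(4J+1)4^J$$

*and, when $X$ is uniformly distributed,*

$$\lambda_{\min}(Z-\mathbb EZ)\le-\frac{J\,2^J}{8}\qquad\text{with probability one.}$$

Given $q\ge20$, take the largest $J$ with $(4J+1)4^J\le q$. Then

$$\|Z-\mathbb EZ\|_q\ge d^{-1/q}\,\frac{J2^J}{8}\ge \frac{J2^J}{16},$$

which is of order $\sqrt{q\log q}$. Hence (2) is optimal up to a universal factor. Padding the matrices with zeros shows that (5) is optimal for every large $d$. Taking $v=c=1$ and $t=J2^J/8$ shows that the logarithm in (4), and hence the one in (3), cannot be replaced by a function of smaller order. The dimension grows in these examples, and no optimality is claimed for fixed $d$.

Since (2) and (3) do not involve $d$, they also apply to deterministic spectra. Let $H$ be a Hermitian operator on a tensor product of $n$ finite-dimensional spaces, and let $H_i$ be Hermitian and act as the identity on the $i$-th factor. Conjugate all these operators by $U_1\otimes\cdots\otimes U_n$, where the $U_i$ are independent Haar unitaries. The conjugate of $H$ has mean $\tau(H)I$, and the conjugate of $H_i$ does not depend on $U_i$. By (3), if $\sum_i(H-H_i)^2\preceq I$, the proportion of eigenvalues of $H$ at distance at least $t$ from $\tau(H)$ is at most

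$$2\exp\left(-\frac{t^2}{16+2\log(1+t)}\right).$$

The sub-Gaussian bound of De Palma, Marvian, Trevisan and Lloyd [8] for this proportion is stated in terms of $n\max_i\|H-H_i\|^2$, which may be $n$ times larger than $\|\sum_i(H-H_i)^2\|$.

Section 2 applies Theorem 1 to self-bounding functions, and Section 3 contains the construction for Theorem 2. Theorem 1 is proved in Sections 4 and 5.

## 2 Self-bounding matrices and random networks

A weakly self-bounding matrix is close to its mean in the semidefinite order. Neither the sign nor the size of the increments $Z-Z_i$ needs a separate assumption.

**Corollary 1.** *Let $f$ be weakly $(a,b)$-self-bounding, with $a,b\ge0$ and $\mathbb E\|Z\|<\infty$. For $\delta,\eta\in(0,1]$, set*

$$q=\max\big(2,\log(d/\delta)\big),\qquad L=q(7+\log q),\qquad \kappa=\frac{41aL}{\eta}+6\sqrt{bL}.$$

*Then, with probability at least $1-\delta$,*

$$(1-\eta)\,\mathbb EZ-\kappa I\preceq Z\preceq(1+\eta)\,\mathbb EZ+\kappa I .$$

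*Proof.* If $a=b=0$, then $Z$ is almost surely constant by (2), so assume $\kappa>0$. Applying (2) with exponents $2,4,8,\ldots$ in turn shows that $Z$ has finite moments of all orders.

Let $\lambda=\kappa/\eta$ and $W=\mathbb EZ+\lambda I$. Put $\tilde Z=W^{-1/2}ZW^{-1/2}$, and define $\tilde Z_i$ in the same way. Then $0\preceq\mathbb E\tilde Z\preceq I$. Since $W^{-1}\preceq\lambda^{-1}I$, the jackknife variance of $\tilde Z$ is at most

$$\lambda^{-1}W^{-1/2}VW^{-1/2}\preceq\frac a\lambda\tilde Z+\frac b{\lambda^2}I .$$

By (2), the number $y=\|\tilde Z-\mathbb E\tilde Z\|_q$ satisfies

$$y^2\le4L\left(\frac a\lambda(1+y)+\frac b{\lambda^2}\right).$$

If $y>\eta/e$, dividing by $y^2$ gives

$$1<\frac{41aL}{\eta\kappa}+\frac{36bL}{\kappa^2}\le\frac{41aL}{\eta\kappa}+\frac{6\sqrt{bL}}{\kappa}=1,$$

a contradiction. So $y\le\eta/e$, and Markov's inequality yields

$$\mathbb P\{\|\tilde Z-\mathbb E\tilde Z\|>\eta\}\le d\,(y/\eta)^q\le\delta .$$

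Outside this event, $-\eta W\preceq Z-\mathbb EZ\preceq\eta W$. □

Now take any finite graph whose edges carry independent conductances $X_e\in[0,1]$. Bond percolation is a special case. Fix a set $T$ of $d$ vertices, called terminals. The *response matrix* $Z$, which is the Schur complement of the Laplacian onto $T$, is the symmetric matrix defined by

$$\langle u,Zu\rangle=\min_{g:\ g|_T=u}\mathcal E(g,g),\qquad \mathcal E(g,g')=\sum_eX_e\,\nabla_eg\,\nabla_eg' .$$

Here $\nabla_eg$ is the difference of $g$ along the edge $e$, oriented arbitrarily. Let $Z_e$ be the response matrix after $e$ is deleted.

**Lemma 1.** *The response matrix is weakly $(2,0)$-self-bounding.*

*Proof.* A minimizer is $g_u(w)=\langle\pi_w,u\rangle$, where $\pi_w$ is the distribution of the first terminal visited by the network random walk started at $w$. We set $\pi_w=0$ if no terminal can be reached from $w$. Thus $\nabla_eg_u=\langle a_e,u\rangle$, where $a_e$ is the difference of two non-negative vectors, each of total mass at most one. In particular $|a_e|^2\le2$, and

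$$Z=\sum_eX_e\,a_ea_e^{\mathsf T}.$$

Fix $e$, and use primes for the corresponding objects in the network with $X_e$ set to zero. A minimizer is orthogonal, for its own energy form, to every function that vanishes on $T$. Hence for all $u,z\in\mathbb R^T$,

$$\langle u,Zz\rangle=\mathcal E(g_u,g'_z),\qquad\langle u,Z_ez\rangle=\mathcal E'(g_u,g_z').$$

Subtracting gives $Z-Z_e=X_e\,a_e(a_e')^{\mathsf T}$. This matrix is symmetric, so

$$(Z-Z_e)^2=X_e^2\,|a_e'|^2\,a_ea_e^{\mathsf T}\preceq2X_e\,a_ea_e^{\mathsf T}.$$

Summing over $e$ gives $V\preceq2Z$. □

**Corollary 2.** *With $\delta,\eta,L$ as in Corollary 1, the response matrix satisfies, with probability at least $1-\delta$,*

$$(1-\eta)\,\mathbb EZ-\frac{82L}\eta I\preceq Z\preceq(1+\eta)\,\mathbb EZ+\frac{82L}\eta I .$$

The additive error depends on the graph only through the number of terminals. No connectivity is assumed, and the Laplacian of the whole network may be far from its mean, as it is for percolation on a lattice.

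## 3 The lower tail of a regular function

In this section $X$ is uniform on $\{0,1\}^n$, the point $x^i$ is obtained from $x$ by flipping its $i$-th bit, and $|\cdot|$ is the Euclidean norm. The example is built recursively. The following definition contains a form of regularity that is strong enough to be carried through the recursion.

**Definition 3.** *An* $(n,d,v,K)$-system *assigns to each $x\in\{0,1\}^n$ a unit vector $\xi(x)\in\mathbb R^d$ and real positive semidefinite $d\times d$ matrices $F(x),D_1(x),\ldots,D_n(x)$ such that, for all $x$ and $i$,*

$$F(x)+D_i(x)=F(x^i)+D_i(x^i), \tag{6}$$

$$\langle\xi(x),F(x)\xi(x)\rangle=K,\qquad\mathbb EF(X)\preceq\frac K4I, \tag{7}$$

*and, for all $u\in\mathbb R^d$ and $r\in\mathbb R^n$,*

$$\sum_{i=1}^n\big|D_i(x)u+r_i\,\xi(x^i)\big|^2+12v\sum_{i=1}^n\langle\xi(x^i),u\rangle^2\le36v\big(|u|^2-\langle\xi(x),u\rangle^2\big)+3|r|^2 . \tag{8}$$

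With $r=0$, (8) implies $\sum_iD_i(x)^2\preceq36vI$. A $(1,2,1,0)$-system is obtained by taking $F=D_1=0$ and letting $\xi(0),\xi(1)$ be the two standard basis vectors.

We use two operations. The first adds two independent copies.

**Lemma 2.** *From an $(n,d,v,K)$-system one can construct a $(2n,d^2,2v,2K)$-system.*

*Proof.* For $x=(y,z)$ with $y,z\in\{0,1\}^n$, let

$$\tilde F(x)=F(y)\otimes I+I\otimes F(z),\qquad\tilde\xi(x)=\xi(y)\otimes\xi(z),$$

and for $i\le n$ let $\tilde D_i(x)=D_i(y)\otimes I$ and $\tilde D_{n+i}(x)=I\otimes D_i(z)$. Properties (6) and (7) are immediate.

To check (8), let $P$ and $Q$ be the orthogonal projections onto $\xi(y)$ and $\xi(z)$. Write $u=\sum_ku_k\otimes e_k$, where $(e_k)$ is an orthonormal basis with $e_1=\xi(z)$. The indices $i\le n$ contribute

$$\sum_{i\le n}\big|D_i(y)u_1+r_i\xi(y^i)\big|^2+\sum_{k\ge2}\sum_{i\le n}|D_i(y)u_k|^2+24v\sum_{i\le n}\langle\xi(y^i),u_1\rangle^2$$

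to the left-hand side. Apply (8) for the original system to $(u_1,(r_i)_{i\le n})$, to $(u_1,0)$, and to $(u_k,0)$ for each $k\ge2$. Adding these inequalities bounds the contribution by

$$72v\,\big|((I-P)\otimes Q)u\big|^2+36v\,\big|((I-P)\otimes(I-Q))u\big|^2+3\sum_{i\le n}r_i^2 .$$

The indices $i>n$ obey the symmetric bound. The two bounds add up to $72v\big(|u|^2-|(P\otimes Q)u|^2\big)+3|r|^2$, as required. □

The second operation increases $K$ without increasing $v$. It adds a reward $\sqrt v$ in a direction labelled by the syndrome of $x$ for a Hamming code [11], so that different flips move the reward to orthogonal directions. This direction is spread evenly over two copies of the old system, and a flip affects only one copy. That is what prevents successive rewards from accumulating in (8).

**Lemma 3.** *If $n$ is a power of two, then from an $(n,d,v,K)$-system one can construct a $(2n,\,8nd,\,v,\,K+\sqrt v)$-system.*

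*Proof.* Let $G$ be a vector space over $\mathbb F_2$ with $4n$ elements. Choose distinct non-zero $h_1,\ldots,h_{2n}\in G$ and put $h(x)=\sum_ix_ih_i$. The elements $h(x),h(x^1),\ldots,h(x^{2n})$ are distinct. The span of the $h_i$ has more than $2n$ elements, so it equals $G$, and $h(X)$ is uniform on $G$.

We work in $(\mathbb R^d\oplus\mathbb R^d)\otimes\mathbb R^G$, and write $(e_s)_{s\in G}$ for the standard basis of $\mathbb R^G$. For $x=(y,z)$ let

$$\zeta(x)=\frac{\xi(y)\oplus\xi(z)}{\sqrt2},\qquad\tilde\xi(x)=\zeta(x)\otimes e_{h(x)},$$

and let $P(x)$ be the orthogonal projection onto $\tilde\xi(x)$. For $i\le n$, define

$$\begin{aligned}
\tilde F(x)&=(F(y)\oplus F(z))\otimes I+\sqrt v\,P(x),\\
\tilde D_i(x)&=(D_i(y)\oplus0)\otimes I+\sqrt v\,P(x^i),\\
\tilde D_{n+i}(x)&=(0\oplus D_i(z))\otimes I+\sqrt v\,P(x^{n+i}).
\end{aligned}$$

Property (6) is inherited, because $P(x)+P(x^i)$ is unchanged when the $i$-th bit is flipped. Clearly $\langle\tilde\xi(x),\tilde F(x)\tilde\xi(x)\rangle=K+\sqrt v$. Also $P(x)\preceq I\otimes e_{h(x)}e_{h(x)}^{\mathsf T}$, so $\mathbb EP(X)\preceq I/(4n)$. This proves (7).

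To prove (8), write $u=\sum_su_s\otimes e_s$. Every $\tilde D_i(x)$ is block diagonal for this decomposition, and $\tilde\xi(x^i)$ lies in the block $h(x^i)$. The left-hand side of (8) is therefore a sum of contributions $\Lambda_s$ of the blocks. Fix $s$ and write $u_s=a\oplus b$.

Suppose first that $s$ is not of the form $h(x^i)$. This includes the case $s=h(x)$. By (8) for the original system,

$$\begin{aligned}
\Lambda_s&=\sum_{j\le n}|D_j(y)a|^2+\sum_{j\le n}|D_j(z)b|^2\\
&\le36v\big(|u_s|^2-\langle\xi(y),a\rangle^2-\langle\xi(z),b\rangle^2\big)\\
&\le36v\big(|u_s|^2-\langle\zeta(x),u_s\rangle^2\big).
\end{aligned}$$

Now suppose that $s=h(x^i)$. The index $i$ is unique, and by symmetry we may assume $i\le n$. Set

$$\alpha=\langle\xi(y^i),a\rangle,\qquad\beta=\langle\xi(z),b\rangle,\qquad\gamma=\langle\tilde\xi(x^i),u\rangle=\frac{\alpha+\beta}{\sqrt2},\qquad\omega=r_i+\sqrt v\,\gamma .$$

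The component of $\tilde D_i(x)u+r_i\tilde\xi(x^i)$ in the block $s$ is $(D_i(y)a\oplus0)+\omega\,\zeta(x^i)$. Hence

$$\Lambda_s=\Big|D_i(y)a+\frac{\omega}{\sqrt2}\,\xi(y^i)\Big|^2+\sum_{j\le n,\,j\ne i}|D_j(y)a|^2+\frac{\omega^2}2+\sum_{j\le n}|D_j(z)b|^2+12v\gamma^2 .$$

By (8) at $y$, the first two terms total at most $36v|a|^2-12v\alpha^2+3\omega^2/2$. By (8) at $z$, the fourth term is at most $36v|b|^2-36v\beta^2$. Therefore

$$\Lambda_s\le36v|u_s|^2+2\omega^2+12v\gamma^2-12v\alpha^2-36v\beta^2 .$$

We have

$$2\omega^2\le3r_i^2+6v\gamma^2\qquad\text{and}\qquad18\gamma^2=9(\alpha+\beta)^2\le12\alpha^2+36\beta^2 ,$$

so $\Lambda_s\le36v|u_s|^2+3r_i^2$.

Since $\langle\tilde\xi(x),u\rangle=\langle\zeta(x),u_{h(x)}\rangle$, summing over $s$ gives (8). □

It remains to alternate the two operations at the right pace.

*Proof of Theorem 2.* Start from the $(1,2,1,0)$-system. At stage $j=0,1,\ldots,J-1$, apply Lemma 3 exactly $2^j$ times, and then apply Lemma 2 twice.

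Let $d_j,v_j,K_j$ be the parameters after $j$ stages. Then $v_j=4^j$ and $K_{j+1}=4(K_j+2^j\cdot2^j)$, so $K_j=j4^j$.

Each operation doubles $n$. The number of operations up to the end of stage $j$ is $2^{j+1}+2j+1\le4\cdot2^j$. Since the stage ends with two applications of Lemma 2, every application of Lemma 3 during stage $j$ starts from a value of $n$ with $\log_2(8n)\le4\cdot2^j$. Consequently

$$\log_2d_{j+1}\le4\big(\log_2d_j+4\cdot4^j\big),$$

and induction gives $\log_2d_J\le(4J+1)4^J$.

For the final system, set

$$f=-\frac{F}{6\cdot2^J},\qquad f_i=-\frac{F+D_i}{6\cdot2^J}.$$

By (6), $f_i$ does not depend on $x_i$. We have $f_i\preceq f$ because $D_i\succeq0$, and $V\preceq I$ by (8). Finally, by (7), for every $x$,

$$\big\langle\xi(x),(f(x)-\mathbb EZ)\,\xi(x)\big\rangle\le-\frac{3K_J/4}{6\cdot2^J}=-\frac{J2^J}8 .\qquad\square$$

## 4 Proofs

To prove Theorem 1 we test $Z$ against a positive random matrix, let that matrix evolve towards its mean, and compare its speed with the rate at which it loses entropy. This scheme comes from Otto and Villani [16]. The use of power entropies to obtain moment bounds comes from [3].

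Write $\mathbb E_i=\mathbb E[\,\cdot\,|\,X^{(i)}]$. For $0<\varepsilon\le1$, let

$$\phi(x)=\frac{x^{1+\varepsilon}}{\varepsilon(1+\varepsilon)},\qquad\ell(x)=\frac{x^\varepsilon-1}\varepsilon .$$

For $\varepsilon=0$, let $\phi(x)=x\log x$ and $\ell(x)=\log x$. In both cases $\phi'-\ell$ is constant. For positive definite $A$ and $B$, put

$$\mathcal J(A,B)=\tau\big[(A-B)(\ell(A)-\ell(B))\big]\ge0 .$$

Apart from standard matrix analysis [2], the only outside result we need is the following.

**Theorem 3.** (Subadditivity of matrix entropy, Chen and Tropp [7].) *Let $0\le\varepsilon\le1$, and let $\rho$ be a bounded positive semidefinite matrix-valued function of $X$. Then*

$$\mathbb E\,\tau\phi(\rho)-\tau\phi(\mathbb E\rho)\le\sum_{i=1}^n\mathbb E\,\tau\big[\phi(\rho)-\phi(\mathbb E_i\rho)\big].$$

We may assume that every $Z_i$ is integrable, since otherwise the right-hand side of (2) is infinite and the hypotheses of (3) fail.

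Let $\rho$ be a Hermitian matrix-valued function of $X$ whose spectrum lies in a fixed compact subset of $(0,\infty)$. For $t\ge0$ write $p=1-e^{-t}$ and

$$\rho_t=\prod_{i=1}^n\big((1-p)\,\mathrm{Id}+p\,\mathbb E_i\big)\rho .$$

Then $\rho_0=\rho$, $\rho_\infty=\mathbb E\rho$, and $\partial_t\rho_t=-\sum_i(\rho_t-\mathbb E_i\rho_t)$. Applying the $i$-th factor last gives $\rho_t=(1-p)\rho'+p\,\mathbb E_i\rho'$ for some $\rho'\succeq0$ with $\mathbb E_i\rho'=\mathbb E_i\rho_t$. Hence

$$\rho_t\succeq p\,\mathbb E_i\rho_t . \tag{9}$$

Define

$$m(t)=\mathbb E\,\tau(\rho_tZ),\qquad S(t)=\mathbb E\,\tau\phi(\rho_t)-\tau\phi(\mathbb E\rho)\ge0,\qquad R(t)=-S'(t).$$

Our aim is to bound $m(0)-m(\infty)=\mathbb E\,\tau[\rho(Z-\mathbb EZ)]$. The matrix $\rho_t-\mathbb E_i\rho_t$ is orthogonal to every function of $X^{(i)}$, so

$$-m'(t)=\sum_{i=1}^n\mathbb E\,\tau\big[(\rho_t-\mathbb E_i\rho_t)(Z-Z_i)\big],\qquad R(t)=\sum_{i=1}^n\mathbb E\,\mathcal J(\rho_t,\mathbb E_i\rho_t). \tag{10}$$

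By convexity, $\tau[\phi(A)-\phi(B)]\le\tau[\phi'(A)(A-B)]$. Theorem 3 therefore gives $S\le R$, and so $\sqrt R\le R/\sqrt S=-2(\sqrt S)'$ as long as $S>0$. Once $S$ vanishes, so does $R$. It follows that for every $t_1\ge0$,

$$\int_{t_1}^\infty\sqrt{R(t)}\,dt\le2\sqrt{S(t_1)} . \tag{11}$$

To obtain $V$ from (10), the square $(Z-Z_i)^2$ must be weighted by a function of $\rho_t$ alone, with no contribution from $\mathbb E_i\rho_t$. The next lemma achieves this by using (9).

**Lemma 4.** *Let $A$ and $B$ be positive definite and let $D$ be Hermitian. If $0\le\varepsilon\le1$ and $A\succeq pB$ for some $p\in(0,1)$, then*

$$\big(\tau[(A-B)D]\big)^2\le\frac{2(1-p)}{p\,\ell(1/p)}\;\mathcal J(A,B)\;\tau\big(A^{1-\varepsilon}D^2\big). \tag{12}$$

*If $\varepsilon=0$ and $\|D\|\le c$, then for every $\theta>0$,*

$$\theta\,\tau[(A-B)D]\le\mathcal J(A,B)+\frac{\theta^2e^{c\theta}}2\,\tau(AD^2). \tag{13}$$

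We postpone its proof to Section 5.

*Proof of Theorem 1.* By (9), (10), (12) and the Cauchy–Schwarz inequality, for $t>0$,

$$m'(t)^2\le w(t)\,R(t)\;\mathbb E\,\tau\big(\rho_t^{1-\varepsilon}V\big),\qquad\text{where } w(t)=\frac{2(1-p)}{p\,\ell(1/p)} . \tag{14}$$

In the variable $s=\log(1/p)$, which decreases with $t$, we have

$$w(t)\,dt=-\frac{2\,ds}{\ell(e^s)} . \tag{15}$$

Let $t_1$ be the time at which $s=1$. Since $\ell(e^s)\ge s$,

$$w(t)\le\frac{2(e^s-1)}s\le2(e-1)\qquad\text{for }t\ge t_1 . \tag{16}$$

Write $Y=Z-\mathbb EZ$.

*The moment inequality.* Take $\varepsilon=1/(q-1)$, so that $1+\varepsilon$ is the exponent conjugate to $q$. Normalize $\rho$ by $\|\rho\|_{1+\varepsilon}=1$. Then $S(0)\le q$, and $\|\rho_t\|_{1+\varepsilon}\le1$ for all $t$. Since $\frac{1-\varepsilon}{1+\varepsilon}+\frac2q=1$, Hölder's inequality gives

$$\mathbb E\,\tau(\rho_t^{1-\varepsilon}V)\le\|V^{1/2}\|_q^2 .$$

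By (15),

$$\int_0^{t_1}w(t)\,dt=2\int_1^\infty\frac{\varepsilon\,ds}{e^{\varepsilon s}-1}=2\log\Big(1+\frac1{e^\varepsilon-1}\Big)\le2\log q .$$

Integrate the square root of (14), using the Cauchy–Schwarz inequality before $t_1$, and (11) and (16) after $t_1$. We obtain

$$\begin{aligned}
\mathbb E\,\tau(\rho Y)&\le\Big(\sqrt{2\log q\,\big(S(0)-S(t_1)\big)}+\sqrt{8(e-1)\,S(t_1)}\Big)\,\|V^{1/2}\|_q\\
&\le\sqrt{(2\log q+14)\,S(0)}\;\|V^{1/2}\|_q .
\end{aligned}$$

By homogeneity, every admissible $\rho$ satisfies

$$\mathbb E\,\tau(\rho Y)\le M\|\rho\|_{1+\varepsilon},\qquad\text{where } M=\sqrt{2q(7+\log q)}\;\|V^{1/2}\|_q .$$

Let $Y_k$ be obtained from $Y$ by truncating its eigenvalues to $[0,k]$. Take $\rho=Y_k^{q-1}+\delta I$ and let $\delta\downarrow0$. This gives

$$\|Y_k\|_q^q\le\mathbb E\,\tau(Y_k^{q-1}Y)\le M\|Y_k\|_q^{q-1}.$$

Letting $k\to\infty$, we find that the positive part of $Y$ satisfies $\|Y_+\|_q\le M$. Replacing $Z$ and the $Z_i$ by their negatives leaves $V$ unchanged, so the negative part obeys the same bound. Thus $\|Y\|_q\le2^{1/q}M\le\sqrt2\,M$, which is (2).

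*The exponential inequality.* By the same symmetry we may assume $\theta>0$. Replacing the coordinates one at a time by independent copies shows that $\|Y\|\le2nc$ almost surely. Take $\varepsilon=0$ and

$$\rho=e^{\theta Y-\Psi I},\qquad\Psi=\log\mathbb E\,\tau e^{\theta Y}.$$

Then $\mathbb E\,\tau\rho_t=1$, so $\mathbb E\,\tau(\rho_tV)\le v$. Jensen's inequality gives $\tau\phi(\mathbb E\rho)\ge0$, and hence

$$\Psi\le\theta\,\mathbb E\,\tau(\rho Y)-S(0). \tag{17}$$

Let $t_0\le t_1$ be the time at which $s=1+c\theta$. Then

$$t_0=-\log\big(1-e^{-1-c\theta}\big)\le\frac{e^{-c\theta}}{e-1}.$$

On $[0,t_0]$, (10) and (13) give $-\theta m'\le R+v\theta^2e^{c\theta}/2$. Therefore

$$\theta\big(m(0)-m(t_0)\big)\le S(0)-S(t_0)+\frac{v\theta^2}{2(e-1)} .$$

On $[t_0,t_1]$, (14) gives $-\theta m'\le R+v\theta^2w/4$. By (15),

$$\theta\big(m(t_0)-m(t_1)\big)\le S(t_0)-S(t_1)+\frac{v\theta^2}2\log(1+c\theta).$$

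On $[t_1,\infty)$, (11), (14) and (16) give

$$\theta\big(m(t_1)-m(\infty)\big)\le\theta\sqrt{8(e-1)\,v\,S(t_1)}\le S(t_1)+2(e-1)\,v\theta^2 .$$

Add the three inequalities and use (17). Since $1/(e-1)+4(e-1)<8$, we obtain (3).

Finally, for a deviation $t>0$ and any $\theta>0$,

$$\mathbb P\{\|Y\|\ge t\}\le d\,e^{-\theta t}\,\mathbb E\,\tau\big(e^{\theta Y}+e^{-\theta Y}\big).$$

Choose $\theta=t/\big(v(8+\log(1+ct/v))\big)$. Then $c\theta\le ct/v$, and (4) follows from (3). □

## 5 Proof of Lemma 4

The first inequality comes from writing $\mathcal J(A,B)$ as an integral along the segment from $A$ to $B$. For $\varepsilon=0$, the estimate used at each point of the segment is a crude form of a known comparison between monotone metrics; see Petz [18].

*Proof of (12).* Let $\Delta=B-A$ and $A_s=A+s\Delta$ for $0\le s\le1$. Then

$$\mathcal J(A,B)=\int_0^1g(s)\,ds,\qquad\text{where } g(s)=\frac{d}{ds}\,\tau\big[\Delta\,\ell(A_s)\big].$$

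Fix $s$, and work in an orthonormal basis in which $A_s$ is diagonal with entries $a_1,\ldots,a_d$. The formula for the derivative of a matrix function [2, Chapter V] gives

$$g(s)=\frac1d\sum_{j,k}|\Delta_{jk}|^2\,\frac{\ell(a_j)-\ell(a_k)}{a_j-a_k},$$

where the quotient means $\ell'(a_j)$ if $a_j=a_k$. The derivative $\ell'(x)=x^{\varepsilon-1}$ is non-increasing, so the quotient is at least

$$\max(a_j,a_k)^{\varepsilon-1}\ge\frac1{a_j^{1-\varepsilon}+a_k^{1-\varepsilon}} .$$

By the Cauchy–Schwarz inequality,

$$\big(\tau(\Delta D)\big)^2\le g(s)\cdot\frac1d\sum_{j,k}|D_{jk}|^2\big(a_j^{1-\varepsilon}+a_k^{1-\varepsilon}\big)=2\,g(s)\,\tau\big(A_s^{1-\varepsilon}D^2\big).$$

The hypothesis gives $A_s\preceq(1-s+s/p)A$, and the function $x\mapsto x^{1-\varepsilon}$ is operator monotone. Hence

$$\big(\tau(\Delta D)\big)^2\,(1-s+s/p)^{\varepsilon-1}\le2\,g(s)\,\tau\big(A^{1-\varepsilon}D^2\big).$$

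Integrating over $s$ yields (12), because

$$\int_0^1(1-s+s/p)^{\varepsilon-1}\,ds=\frac{p\,\ell(1/p)}{1-p}.\qquad\square$$

*Proof of (13).* For positive definite $B$ and $C$, Klein's inequality states that

$$\mathcal D(B,C):=\tau\big[B\log B-B\log C-B+C\big]\ge0 .$$

Since $\mathcal J(A,B)=\mathcal D(A,B)+\mathcal D(B,A)$, we have $\mathcal D(B,A)\le\mathcal J(A,B)$.

Apply Klein's inequality with $C=\exp(\log A-\theta D)$. The Golden–Thompson inequality gives $\tau C\le\tau(Ae^{-\theta D})$, and so

$$-\theta\,\tau(BD)\le\mathcal D(B,A)+\tau\big[A(e^{-\theta D}-I)\big].$$

Adding $\theta\,\tau(AD)$ to both sides, we get

$$\theta\,\tau[(A-B)D]\le\mathcal J(A,B)+\tau\big[A(e^{-\theta D}-I+\theta D)\big].$$

By Taylor's formula, $e^{-\theta D}-I+\theta D\preceq\frac12\theta^2e^{c\theta}D^2$, which completes the proof. □
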